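\documentclass[conference, 10pt, twocolumn]{ieeeconf}

\IEEEoverridecommandlockouts
\usepackage{amsfonts,amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\def\1{{\bf 1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cG}{\mathcal{G}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{The Price of Time Variation in Bounded-Range Quantized Consensus Is $\Theta(\log\log n)$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much slower quantized consensus can be on a time-varying network than on the slowest of its snapshots held fixed. The network has $n$ nodes, is undirected and connected at all times, and is chosen in advance. Its edges are activated by Poisson clocks, and the initial values lie in a fixed interval of at least three integers. We show that the largest ratio of the two worst-case expected convergence times is $\Theta(\log\log n)$. The lower bound uses Metropolis rates: we construct $O(\log\log n)$ graphs, each with convergence time $O(n^{3/2}\log n)$, which take time $\Omega(n^{3/2}\log n\log\log n)$ when used in succession. The matching upper bound holds for arbitrary symmetric rates.
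\end{abstract}

\section{Introduction}
Distributed protocols are usually designed and tested on fixed topologies, and are then deployed on networks whose links change. One would like to know how much of a guarantee survives this step. If a protocol is fast on every topology that the network may assume, must it be fast when the network moves among them?

We study this question for quantized consensus, introduced in \cite{Kashyap}. Agents hold integers, and two neighbors with different values pass one unit from the larger to the smaller whenever their link is activated. The process ends when all values are within one of each other. It is a basic model for averaging with finite memory and for balancing indivisible loads.

Polynomial bounds on the convergence time over both static and dynamic graphs were given in \cite{Zhu} and sharpened in \cite{Etesami}. For a fixed range of values, \cite{Shang} obtained time $O(n^2\log n)$ on static graphs. Ba\c{s}ar, Etesami and Olshevsky \cite{BEO} showed that Metropolis rates give $O(n^2\log n)$ on static graphs and $O(n^2\log^2n)$ on time-varying ones. Their method is to extract an eigenvalue estimate from each snapshot and to multiply these estimates along the sequence. The same estimate shows that, for any symmetric rates, a sequence is at most $O(\log n)$ times slower than its slowest snapshot. It also shows that the worst sequence is no slower, up to constants, than the worst graph on $n$ nodes (see Remark~\ref{rem:baseline} for both facts). The cost of time variation can therefore be seen only by comparing a sequence with its own snapshots. To our knowledge, no bound below $O(\log n)$ was known for this comparison, and no example was known in which the ratio is unbounded.

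Such comparisons are available for some related processes. Simple random walks can be slowed exponentially when the degrees change \cite{Avin}. For lazy reversible walks with a common stationary distribution, Shimizu and Shiraga \cite{SS}, extending \cite{SZ}, bounded the hitting and coalescing times by a constant times the largest static hitting time. The hitting time, however, can be far larger than the consensus time. Quantized consensus with three values is a system of annihilating particles of two types. Bounds for systems of this kind on static graphs, in terms of spectral parameters, appear in \cite{Draief,HK,Rybicki}.

In this paper, we show that the logarithm lost in passing from static to time-varying networks can be reduced to $\log\log n$, and no further. We consider sequences of connected networks which are fixed in advance. Theorem~\ref{thm:upper} states that if every snapshot has expected convergence time at most $T$ for initial values of range $2$, then the sequence has expected convergence time $O(KT\log\log n)$ for range $K$. The symmetric rates may be arbitrary. Theorem~\ref{thm:lower} attains the factor $\log\log n$ with range $2$, with Metropolis rates on simple graphs, and with only $O(\log\log n)$ changes of topology.

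The example rests on the fact that a graph with convergence time $T$ may spend a constant fraction of that time reducing the number of unbalanced nodes from $k$ to $\sqrt k$, for one value of $k$ of our choice. We switch to a new graph for each of these scales. The graphs adapt a construction of Kanade, Mallmann-Trenn and Sauerwald \cite{KMS} for coalescing walks, in which most meetings occur in one small part of the graph. Obtaining $\log\log n$ from equal contributions of doubly exponential scales is an idea used by Kozma \cite{Kozma} and Hermon \cite{Hermon} for the uniform mixing time of a single walk. For the upper bound, we show that fast convergence on a static network forces eigenvalue estimates for many walkers, which take the place of the two-walker estimate of \cite{BEO}.

Section~\ref{sec:formulation} sets up the model and its particle representation. Section~\ref{sec:static} derives the spectral consequences of fast convergence on a static network. Section~\ref{sec:dynamic} contains the upper bound and the example, and Section~\ref{sec:conclusion} lists some remaining questions.

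\textbf{Notation}:
The node set is $V=[n]=\{1,\ldots,n\}$ with $n\ge3$. A prime denotes transposition, $\1_S$ is the indicator vector of $S$, and $\Pi=\1\1'/n$. The norms $\|\cdot\|_q$ are not normalized. Logarithms are natural unless a base is shown. The letters $c$ and $C$ denote positive absolute constants which may change from line to line.

\section{Problem Formulation}\label{sec:formulation}
A \emph{network} is a symmetric nonnegative matrix $\lambda=(\lambda_{uv})$ with zero diagonal whose positive entries form a connected graph on $V$. The \emph{Metropolis network} of a connected simple graph has $\lambda_{uv}=1/\max\{\deg u,\deg v\}$ on each edge. We write $\Delta$ for the Laplacian of $\lambda$ and $\gamma$ for its smallest positive eigenvalue, and set $P_t=e^{-t\Delta}$. A \emph{time-varying network} is a deterministic family of networks with $\lambda(t)=\lambda(\lfloor t\rfloor)$, whose members we call \emph{snapshots}.

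\subsection{Quantized dynamics}
Each edge $\{u,v\}$ rings according to an independent Poisson process of rate $\lambda_{uv}(t)$. At a ring, the integers $x_u,x_v$ are replaced by
\begin{equation}\label{eq:rule}
x_u+\sgn(x_v-x_u),\qquad x_v+\sgn(x_u-x_v).
\end{equation}
The maximum never increases and the minimum never decreases. Their difference is the \emph{range}, and the dynamics has \emph{converged} when the range is at most $1$. For a static network, $T(\lambda)$ denotes the largest expected convergence time over initial vectors of range $2$.

A vector in $\{-1,0,1\}^n$ with sum zero is called \emph{balanced}. From such a vector, convergence means reaching $0$.

\begin{proposition}\label{prop:reduce}
Suppose that the expected convergence time is at most $B$ from every balanced vector and every starting time. Then it is at most $(K-1)B$ from every vector of range $K\ge2$.
\end{proposition}
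\begin{proof}
The map $(a,b)\mapsto a+\sgn(b-a)$ is nondecreasing in both integer arguments. Hence two copies driven by the same rings preserve the coordinatewise order. Let $x$ have maximum $a$ and range at least $2$. Replacing $x$ by $-x$ if necessary, assume that the maximum is attained at no more nodes than the minimum. Let $y$ equal $a$ at the maximal nodes, $a-2$ at equally many minimal nodes, and $a-1$ elsewhere. Then $x\le y$, and $y-(a-1)\1$ is balanced. When $y$ has converged, the range of $x$ has decreased. Repeating this at most $K-1$ times proves the claim.
\end{proof}

\subsection{Particle representation}
\begin{definition}
Given a balanced vector, put a particle of sign $x_v$ at each node with $x_v\ne0$. A ring exchanges the contents of the two endpoints. If both hold particles, these have a \emph{contact}. When two living particles of opposite signs have a contact, both die. Dead particles continue to move. We let $N(t)$ be the number of living particles.
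\end{definition}

The signs of the living particles evolve according to \eqref{eq:rule}, and half of them are positive. The motion does not depend on signs or deaths. Each particle by itself is a random walk with rates $\lambda_{uv}(t)$.

For $m\le n/2$, let $\Omega_m$ be the set of $2m$-tuples of distinct nodes. The first $m$ entries are the positions of positive particles, and the rest those of negative ones. Write $\xi^{uv}$ for $\xi$ with the nodes $u,v$ exchanged. For $f:\Omega_m\to\mathbb{R}$ and a symmetric matrix $w$, set
\begin{align*}
\nabla_{uv}(f)&=\tfrac12\sum_{\xi}\big(f(\xi)-f(\xi^{uv})\big)^2,\\
\cD_w(f)&=\sum_{u<v}w_{uv}\nabla_{uv}(f).
\end{align*}

\begin{definition}
For a static network, let $Q_t=e^{-t\cK}$ be the transition matrix of the motion on $\Omega_m$, killed at the first contact between opposite signs. We denote the smallest eigenvalue of the symmetric matrix $\cK$ by $\mu_m$.
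\end{definition}

The form $f'\cK f$ arises from $\cD_\lambda(f)$ on replacing $\frac12(f(\xi)-f(\xi^{uv}))^2$ by $f(\xi)^2$ whenever $u$ and $v$ hold opposite signs in $\xi$. Pairing $\xi$ with $\xi^{uv}$ gives
\begin{equation}\label{eq:KD}
f'\cK f\ge\cD_\lambda(f)\quad\text{for } f\ge0.
\end{equation}
By the Perron--Frobenius theorem, $\mu_m$ has a nonnegative eigenvector.

We extend functions on $\Omega_m$ by zero to $V^{2m}$. For an $n\times n$ matrix $B$, let $B^{(i)}$ act as $B$ on the $i$th coordinate, and define
\[
\cR=\sum_{i=1}^{2m}\big(I-\Pi^{(i)}\big).
\]
The stochastic matrix $e^{-\cR}$ replaces each coordinate, independently with probability $1-1/e$, by a uniform node. Finally, let
\[
\Gamma_f(u,v)=\sum_{i=1}^{2m}\sum_{\zeta\in V^{2m-1}}f(\zeta^{i,u})f(\zeta^{i,v}),
\]
where $\zeta^{i,u}$ is $\zeta$ with $u$ inserted in position $i$. Then $\sum_if'B^{(i)}f=\tr(\Gamma_fB)$. If $\|f\|_2=1$, the matrix $\Gamma_f$ is positive semidefinite with trace $2m$. Its diagonal entries are at most $1$, because a node holds at most one particle.

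Part (i) of the next lemma is the doubling argument of Alon and Kozma \cite{AK}.

\begin{lemma}\label{lem:compare}
(i) For all $h>0$ and $f$, we have $\cD_{P_h}(f)\le h\,\cD_\lambda(f)$.

(ii) If $P$ is symmetric and stochastic, $f\ge0$ and $\|f\|_2=1$, then
\[
\cD_P(f)\ge 2m-\max_{|Z|=2m}\1_Z'P\1_Z-\tr(\Gamma_fP).
\]
\end{lemma}
\begin{proof}
The octopus inequality \cite[Theorem 2.3]{CLR} states that, for a node $z$ and nonnegative weights $(a_u)_{u\ne z}$,
\[
\sum_{\substack{u<v\\u,v\ne z}}a_ua_v\nabla_{uv}\le\Big(\sum_{u\ne z}a_u\Big)\sum_{u\ne z}a_u\nabla_{uz}.
\]
It is stated for functions of a permutation of $V$, which include functions on $\Omega_m$. Take $a_u=P(z,u)$, and add $P(z,z)\sum_{u\ne z}a_u\nabla_{uz}$ to both sides. Summing over $z$ gives $\cD_{P^2}\le2\cD_P$. Thus $\cD_{P_h}\le2^j\cD_{P_{h/2^j}}$, and (i) follows as $j\to\infty$.

For (ii), keep only the terms of $\cD_P(f)$ in which a particle moves to an empty node. On expanding the squares, these sum to
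\[
\sum_{\xi}\sum_i\sum_{v\notin\xi}P(\xi_i,v)\big[f(\xi)^2-f(\xi)f(\xi^{\xi_iv})\big].
\]
The coefficient of $f(\xi)^2$ is $2m-\1_Z'P\1_Z$, where $Z$ is the set of entries of $\xi$. Since $f\ge0$, the subtracted terms total at most $\sum_if'P^{(i)}f$.
\end{proof}

\section{Convergence Time over Static Networks}\label{sec:static}
Throughout this section, $\lambda$ is a static network and $T=T(\lambda)$. Our aim is to turn $T$ into inequalities which can be multiplied along a sequence of snapshots. We start with the two-particle estimate, which is of the kind used in \cite{BEO}. Let $\overline T\le T$ be the largest expected time until two particles have a contact.

\begin{lemma}\label{lem:gap}
$\gamma\ge\mu_1\ge1/\overline T\ge 1/T$.
\end{lemma}
\begin{proof}
Start two particles from the distribution proportional to the nonnegative eigenvector of $\mu_1$. The time of their first contact is exponential with mean $1/\mu_1$, so $1/\mu_1\le\overline T$. Next, let $\phi$ be an eigenvector of $\Delta$ for $\gamma$, and put $f(u,v)=\phi(u)-\phi(v)$. Then $\cD_\lambda(f)=\gamma\|f\|_2^2$. Since $f$ is antisymmetric, $f'\cK f\le\cD_\lambda(f)$.
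\end{proof}

The next proof follows the mean and the fluctuations of a linear statistic, as in Wilson's method \cite{Wilson}. The mean of \eqref{eq:rule} does not solve the heat equation exactly, and we control the error by starting with few particles.

\begin{lemma}\label{lem:hyper}
For every $f\in\mathbb{R}^n$,
\[
\|(P_{2T}-\Pi)f\|_2\le56\|f\|_3 .
\]
\end{lemma}
\begin{proof}
Let $S\subset V$ have size $s$, with $1\le s\le n/2$. Put $k=\lceil\sqrt s\,\rceil$ and $\rho=k/s$. Place $k$ positive particles on a uniform subset of $S$, and independently $k$ negative particles on a uniform subset of $V\setminus S$. Then
\[
\E x(0)=\frac{\rho n}{n-s}(I-\Pi)\1_S .
\]
A given node is occupied with probability at most $\rho$, and two given nodes with probability at most $\rho^2$. This remains true at all times, since the rings apply an independent permutation to the nodes.

Fix $g$ with $\|g\|_2=1$ and let $g_t=P_{2T-t}\,g$, so that $\int_0^{2T}g_t'\Delta g_t\,dt\le\frac12$. Let $\chi_{uv}(t)$ be the indicator of $x_u(t)x_v(t)=-1$. Since $\sgn(x_u-x_v)=x_u-x_v-x_u\chi_{uv}$, we have
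\[
g'x(2T)=g_0'x(0)+Y+J,
\]
where $Y$ is the terminal value of the martingale of compensated jumps and
\[
J=\int_0^{2T}\sum_{u<v}\lambda_{uv}\big(g_t(u)-g_t(v)\big)x_u(t)\chi_{uv}(t)\,dt .
\]
Sampling without replacement gives $\mathrm{Var}(g_0'x(0))\le\rho$. A jump requires an occupied endpoint, so
\[
\E Y^2\le2\rho\int_0^{2T} g_t'\Delta g_t\,dt\le\rho .
\]
The expectation of $\int_0^{2T}\sum_{u<v}\lambda_{uv}\chi_{uv}\,dt$ is the expected number of annihilations, which is at most $k$. As $\E\chi_{uv}\le\rho^2$, the Cauchy--Schwarz inequality yields $\E|J|\le\rho\sqrt k$.

With $a=\E g_0'x(0)$, we have shown that
\[
\E|g'x(2T)-a|\le2\sqrt\rho+\rho\sqrt k .
\]
The left side is at least $|a|/2$, because $x(2T)=0$ with probability at least $\frac12$. Maximizing over $g$,
\[
\|(P_{2T}-\Pi)\1_S\|_2\le4\rho^{-1/2}+2\sqrt k\le7|S|^{1/4}.
\]
Taking complements extends the bound $7|S|^{1/4}$ to all $S$. If $f\ge0$ and $\|f\|_3=1$, then $f=\int_0^1\1_{\{f>y\}}dy$ and $|\{f>y\}|\le y^{-3}$. Hence $\|(P_{2T}-\Pi)f\|_2\le7\int_0^1y^{-3/4}dy=28$. Splitting a general $f$ into its positive and negative parts finishes the proof.
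\end{proof}

As a consequence, the network behaves towards $k$ particles as if its spectral gap were of order at least $(\log k)/T$.

\begin{lemma}\label{lem:trace}
Fix $A>0$, let $k$ be sufficiently large in terms of $A$, and put $h=AT/\log k$. If $\Gamma$ is positive semidefinite, with trace $k$ and diagonal entries at most $1$, then
\[
\tr\big(\Gamma(P_h-\Pi)\big)\le e^{-A/16}k .
\]
\end{lemma}
\begin{proof}
A centered Gaussian vector $G$ with covariance $\Gamma$ has $\E\|G\|_3^3\le2k$. By Lemma~\ref{lem:hyper},
\begin{align*}
\tr\big(\Gamma(P_{4T}-\Pi)\big)&=\E\|(P_{2T}-\Pi)G\|_2^2\\
&\le56^2(2k)^{2/3}\le k^{3/4}.
\end{align*}
The eigenvalues of $P_h-\Pi$ are those of $P_{4T}-\Pi$ raised to the power $h/(4T)\le1$. In a common orthonormal eigenbasis, the diagonal of $\Gamma/k$ is a probability vector. Jensen's inequality therefore bounds $\tr(\Gamma(P_h-\Pi))/k$ by $(k^{-1/4})^{h/(4T)}=e^{-A/16}$.
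\end{proof}

We next show that contacts occur on the same time scale. Two trajectories \emph{collide} if they occupy the same node at some time. A \emph{stationary} walk starts from a uniform node.

\begin{lemma}\label{lem:collide}
Let $k\le n$ be sufficiently large, $h\ge50T/\log k$, and $\delta=k^{-1/2}$. Let $X,Y$ be independent stationary walks on $[0,h]$. If $F$ is a measurable set of trajectories with $\Prob(X\in F)\ge\frac78$, then
\[
\Prob(X,Y\in F\text{ and they collide})>\delta .
\]
\end{lemma}
\begin{proof}
Suppose that this fails for some $F$. We will find a particle which survives for too long.

Choose a finite grid of times in $[0,h]$ so fine that $X$ and $Y$ collide without colliding at a grid time with probability at most $\delta$. Let $\sigma(X)$ be the first grid time $t$ with $\Prob(X\notin F\mid X_{[0,t]})\ge\frac12$, or $\infty$ if there is none. Then $\Prob(\sigma(X)<\infty)\le\frac14$. Let $E$ be the event that $X_t=Y_t$ at a grid time $t<\min\{\sigma(X),\sigma(Y)\}$. Given the two paths up to the first such time, both end up in $F$ with probability at least $\frac14$. Hence $\Prob(E)\le4\delta$.

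Let $H$ be the set of pairs $(t,v)$, with $t$ in the grid, for which $\Prob(\sigma(X)\le t\mid X_t=v)\ge\frac12$. Given $X_t$, the past is independent of the future. Decomposing at the \emph{last} visit to $H$ thus gives
\[
\Prob(X\text{ visits }H)\le2\Prob(\sigma(X)<\infty)\le\tfrac12 .
\]
Similarly, decompose at the last grid time with $X_t=Y_t$ and $(t,X_t)\notin H$. The two pasts are conditionally independent, so such a time exists with probability at most $4\Prob(E)$. Therefore
\begin{equation}\label{eq:shelter}
\Prob(X\text{ avoids }H\text{ and collides with }Y)\le17\delta .
\end{equation}

Put $R=\lfloor\log k/(16\log4)\rfloor$. Cut a trajectory on $[0,2Rh]$ into $2R$ pieces of length $h$, and reverse every second piece in time. Call the trajectory \emph{sheltered} if all the resulting pieces avoid $H$. Let $B(u,v)$ be the probability that a walk from $u$ avoids $H$ and is at $v$ at time $h$. By reversibility and Jensen's inequality, a stationary walk is sheltered with probability
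\[
q=\frac{\1'(BB')^R\1}{n}\ge\Big(\frac{\1'B\1}{n}\Big)^{2R}\ge4^{-R}\ge k^{-1/16}.
\]
By \eqref{eq:shelter}, it is sheltered and collides with an independent stationary walk with probability at most $34R\delta$.

Two particles can be coupled with independent walks $X,Y$ from the same nodes as follows. The first particle follows $X$ forever, and the second follows $Y$ until just before the first collision. If this collision is a jump of $X$, the particles exchange places, and if it is a jump of $Y$, neither moves. Afterwards the second particle makes its own jumps to empty nodes, and is displaced when the first jumps onto it. The pair has the correct rates, and no contact precedes the first collision.

Now place $\ell=2\lceil k^{1/8}\rceil$ particles, half of each sign, at uniformly chosen distinct nodes. Let $U$ be the number which are sheltered. Then $\E U=\ell q\ge k^{1/16}$, and the coupling gives
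\[
\frac{\E U^2}{(\E U)^2}\le\frac1{\ell q}+\frac n{n-1}\cdot\frac{q^2+34R\delta}{q^2}=1+o(1)
\]
as $k\to\infty$. So $U>0$ with probability $1-o(1)$. The coupling also shows that some sheltered particle has a contact with probability at most $68\ell^2R\delta=o(1)$. Thus a particle is alive at time $2Rh$ with probability at least $\frac12$, and $T\ge Rh$. This is impossible, since $R>(\log k)/50$ for large $k$.
\end{proof}

\begin{lemma}\label{lem:crowd}
Let $j\le n/2$ be sufficiently large and $h\ge50T/\log j$. Place $j$ particles of each sign at independent uniform nodes. The probability that the nodes are distinct and that no opposite signs have a contact in $[0,h]$ is at most $e^{-cj}$.
\end{lemma}
\begin{proof}
Consider first independent stationary walks $X_1,\ldots,X_j$, and put $\delta=j^{-1/2}$. We expose them in turn, in the manner of Kleitman and Winston \cite{KW}. Let $F_i$ be the set of trajectories which collide with none of $X_1,\ldots,X_i$. Let $F_i^*$ consist of those members of $F_i$ which collide with a part of $F_i$ of measure at most $\delta$. By Lemma~\ref{lem:collide}, $F_i^*$ has measure less than $\frac78$.

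If no two walks collide, then $X_{i+1}\in F_i$ for all $0\le i<j$. Each time that $X_{i+1}\notin F_i^*$, the measure of $F_i$ drops by more than $\delta$, and this can happen at most $\sqrt j$ times. So the probability of no collision is at most
\[
\Prob\big(\mathrm{Bin}(j,\tfrac78)\ge j-\sqrt j\big)\le e^{-2c_0j}
\]
for an absolute constant $c_0>0$.

To pass to particles, let $\xi(t)$ be the motion of $j$ walkers whose jumps to occupied nodes are suppressed, and put $J=\int_0^h\sum_{a<b}\lambda_{\xi_a(t)\xi_b(t)}dt$. Set $J=\infty$ if the initial nodes are not distinct. Independent walks avoid collisions with probability $\E e^{-2J}$. Hence $j$ particles are distinct and have no contact at all with probability $\E e^{-J}\le e^{-c_0j}$.

Now take $2j$ particles, and join two of them if they have a contact. If this graph has no matching with $\lceil\beta j\rceil$ edges, then deleting some $2\lceil\beta j\rceil$ particles leaves no edges. For a small absolute $\beta>0$, this has probability at most
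\[
\binom{2j}{2\lceil\beta j\rceil}e^{-c_0j}\le e^{-c_0j/2}.
\]
Otherwise, fix such a matching. By exchangeability we may assign the signs afterwards, as fair coins conditioned on giving $j$ of each sign. The conditioning event has probability at least $1/(2j+1)$. So all the matched pairs have equal signs with probability at most $(2j+1)2^{-\beta j}$.
\end{proof}

\begin{theorem}\label{thm:static}
There are absolute constants $m_0\ge2$ and $\epsilon,c>0$ such that every static network satisfies
\[
\mu_m\ge\frac{c\,m\log m}{T}\qquad\text{for } m_0\le m\le\epsilon n .
\]
\end{theorem}
\begin{proof}
Let $k=2m$ and $h=AT/\log k$, where $A\ge100$ is chosen below. Let $s=Q_h\1$ be the vector of survival probabilities, extended by zero. Except with probability $e^{-cm}$, the matrix $e^{-\cR}$ resamples at least $j=\lceil m/2\rceil$ particles of each sign. Applying Lemma~\ref{lem:crowd} to $j$ resampled particles of each sign gives, for large $m$,
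\begin{equation}\label{eq:resample}
\|e^{-\cR}s\|_\infty\le e^{-c_1m},
\end{equation}
where $c_1>0$ does not depend on $A$. Put $\eta=c_1/12$, fix $A$ with $e^{-A/16}\le\eta$, and assume that $k\le\eta n$.

Let $f\ge0$ be a unit eigenvector for $\mu=\mu_m$. Lemma~\ref{lem:trace} applies to $\Gamma_f$, and also to $\1_Z\1_Z'$ when $|Z|=k$. Since $f'\cR f=k-\tr(\Gamma_f\Pi)$, inequality \eqref{eq:KD} and Lemma~\ref{lem:compare} give
\begin{align}
h\mu\ge\cD_{P_h}(f)&\ge f'\cR f-2\eta k-k^2/n\nonumber\\
&\ge f'\cR f-c_1m/2 .\label{eq:Rsmall}
\end{align}

On the other hand, $f=e^{\mu h}Q_hf\le e^{\mu h}\sqrt s\,g$ entrywise, where $g=\sqrt{Q_h(f^2)}$ has $\|g\|_2\le1$. Moreover,
\[
2\sqrt{s(\xi)s(\zeta)}\,g(\xi)g(\zeta)\le s(\zeta)g(\xi)^2+s(\xi)g(\zeta)^2 .
\]
Jensen's inequality, the symmetry of $e^{-\cR}$ and \eqref{eq:resample} now yield
\[
e^{-f'\cR f}\le f'e^{-\cR}f\le e^{2\mu h}\|e^{-\cR}s\|_\infty\le e^{2\mu h-c_1m}.
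\]
Together with \eqref{eq:Rsmall}, this gives $3\mu h\ge c_1m/2$.
\end{proof}

\section{Convergence Time over Dynamic Networks}\label{sec:dynamic}
We first show that time variation costs at most a factor $O(\log\log n)$, and then construct Metropolis networks for which it costs this much.

\subsection{Preliminary Estimates}
Let $P_{s,t}$ be the doubly stochastic transition matrix of one particle from time $s$ to time $t$. Define
\[
d_{s,t}(u)=\sum_v\Big|P_{s,t}(u,v)-\frac1n\Big|,\quad D(s,t)=\sum_ud_{s,t}(u).
\]
If all snapshots have spectral gap at least $\gamma$, then
\begin{equation}\label{eq:crude}
D(s,t)\le n^2e^{-\gamma(t-s)} .
\end{equation}
Lemma~\ref{lem:hyper} gives a better bound, through a differential inequality of the kind used for the spectral profile \cite{GMT}.

\begin{lemma}\label{lem:mix}
If every snapshot has $T(\lambda)\le T$, then
\[
D(s,s+r)\le C\exp\Big(2e^{-r/(30T)}\log n-\frac r{5T}\Big).
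\]
\end{lemma}
\begin{proof}
Let $\|f\|_\infty\le1$ with $f$ nonconstant. Let $f_t$ solve $\dot f_t=-\Delta f_t$ from $f_0=f-\Pi f$, with the snapshots taken in any order. Then $\|f_t\|_\infty\le2$, and $y=\log\|f_t\|_2$ satisfies $\dot y=-f_t'\Delta f_t/\|f_t\|_2^2$ between switches. Jensen's inequality and Lemma~\ref{lem:hyper}, applied to the current snapshot, give
\[
e^{y+2T\dot y}\le\|P_{2T}f_t\|_2\le56\|f_t\|_3\le71e^{2y/3}.
\]
Thus $\dot y\le-(y-3\log71)/(6T)$, and $y(t)\le C+\frac12e^{-t/(6T)}\log n$.

Divide $[s,s+r]$ into five equal parts, and correspondingly write $P_{s,s+r}-\Pi=B_1B_2B_3B_4B_5$, where each $B_i$ is a transition matrix minus $\Pi$. By the above, each $B_i$ and $B_i'$ maps $\ell_\infty$ to $\ell_2$ with norm at most
\[
a=C\exp\big(\tfrac12e^{-r/(30T)}\log n\big).
\]
By duality they also map $\ell_2$ to $\ell_1$ with norm at most $a$. Applying them to a vector of random signs shows that their Frobenius norms are at most $a$.

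By Lemma~\ref{lem:gap}, $B_3$ has spectral norm at most $e^{-r/(5T)}$. Hence the singular value decomposition $B_2B_3B_4=\sum_l\sigma_lu_lv_l'$ has $\sum_l\sigma_l\le a^2e^{-r/(5T)}$. It follows that
\[
D(s,s+r)\le\sum_l\sigma_l\|B_1u_l\|_1\|B_5'v_l\|_1\le a^4e^{-r/(5T)} ,
\]
as required.
\end{proof}

We also use negative dependence. Start the particles from a deterministic set, and let $\rho(v)$ be the probability that $v$ holds a particle, living or dead, at a given later time. Then, for every $S\subset V$,
\begin{equation}\label{eq:negdep}
\Prob(\text{all nodes of }S\text{ are occupied})\le\prod_{v\in S}\rho(v).
\end{equation}
Indeed, the occupied set is a symmetric exclusion process. Point masses are strongly Rayleigh, symmetric exclusion preserves this property, and the property implies negative association \cite[Theorems 5.2 and 4.9]{BBL}. Applying the preservation theorem to each snapshot in turn covers time-varying rates.

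\begin{lemma}\label{lem:phase}
Let $s\le s'\le t$ and $m\le n/2$, and let every snapshot used in $[s',t]$ have $\mu_m\ge\mu$. Suppose that $x(s)$ is a given balanced vector with support $Z\ne\emptyset$, and that $\mu(t-s')\ge3m\log(6|Z|)$. Then
\[
\E N(t)\le2(m-1)+4\sum_{z\in Z}d_{s,s'}(z)+\frac16 .
\]
\end{lemma}
\begin{proof}
Follow the $\kappa=|Z|$ particles alive at time $s$, and let $\rho(v)=\sum_{z\in Z}P_{s,s'}(z,v)$. Call $v$ \emph{crowded} if $\rho(v)>2\kappa/n$, in which case $\rho(v)\le2|\rho(v)-\kappa/n|$. The number $Y$ of particles at crowded nodes at time $s'$ thus has $\E Y\le2\sum_{z\in Z}d_{s,s'}(z)$.

Let $E$ be the event that some $\xi\in\Omega_m$ has the following two properties. Its entries are uncrowded and occupied at time $s'$, and the particles at its first $m$ entries have no contact during $[s',t]$ with those at its last $m$ entries. For each $\xi$, these properties are independent. The first has probability at most $(2\kappa/n)^{2m}$, by \eqref{eq:negdep}. The probabilities of the second sum to $\1'Q\1$, where $Q$ is a product of killed transition matrices and has spectral norm at most $e^{-\mu(t-s')}$. Hence
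\[
\Prob(E)\le(2\kappa)^{2m}e^{-\mu(t-s')}\le\frac1{6\kappa}.
\]
Outside $E$, one of the signs has at most $m-1+Y$ survivors, so $N(t)\le2(m-1+Y)$. On $E$ we use $N(t)\le\kappa$.
\end{proof}

In particular, if $D(s,s')\le\frac18$, then $\E N(t)\le2m-\frac43$. Since $N(t)$ is even, Markov's inequality gives, with probability at least $\frac12$,
\begin{equation}\label{eq:phase}
N(t)\le4m,\qquad\text{and } N(t)=0\text{ if }m=1 .
\end{equation}

\begin{remark}\label{rem:baseline}
Two particles alone give the following elementary bounds. By \eqref{eq:crude}, Lemma~\ref{lem:gap} and \eqref{eq:phase} with $m=1$, a sequence converges from range $2$ in expected time $O(\log n)$ times the largest $\overline T$ of a snapshot. For Metropolis rates $\overline T\le12n^2$ \cite{BEO}, which gives $O(n^2\log n)$. The static path matches this order, as one sees by applying Lemma~\ref{lem:hyper} to its slowest cosine eigenvector.
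\end{remark}

\subsection{Upper Bound for Arbitrary Symmetric Rates}
\begin{theorem}\label{thm:upper}
Suppose that every snapshot of a time-varying network has $T(\lambda)\le T$. Then the expected convergence time from any vector of range $K$ is at most $CKT\log\log n$.
\end{theorem}
\begin{proof}
We show that from any balanced vector and any starting time, the dynamics converges within time $O(T\log\log n)$ with probability at least $\frac14$. Repeated trials and Proposition~\ref{prop:reduce} then give the theorem. We may assume that $n$ is large, since for bounded $n$ the last paragraph of the proof suffices.

By Lemma~\ref{lem:mix}, there is $r_1=O(T\log\log n)$ such that $D\le\frac18$ over every interval of length at least $r_1$. By the same lemma and Theorem~\ref{thm:static}, there is $r_0=O(T)$ such that $D\le\sqrt n$ over intervals of length $r_0$, and every snapshot has $\mu_mr_0\ge3m\log(6m^2)$ for $m_0\le m\le\epsilon n$.

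Let $Z(s)$ be the support of $x(s)$. Apply Lemma~\ref{lem:phase} conditionally on $x(s)$, with $m=\max\{m_0,\lceil\sqrt{N(s)}\,\rceil\}$. Taking expectations gives
\begin{align}
\E N(s'+r_0)&\le2\sqrt{\E N(s)}+2m_0+1\nonumber\\
&\quad+4\,\E\sum_{z\in Z(s)}d_{s,s'}(z).\label{eq:round}
\end{align}
One application with $s'=s+r_1$ brings us to a time $t_1$ with $\E N(t_1)\le3\sqrt n$. We then wait until $t_2=t_1+r_1$.

From now on, mixing periods of length $r_0$ are enough. For $s\ge t_2$, condition on $x(t_1)$ and let $\rho(v)=\sum_{z\in Z(t_1)}P_{t_1,s}(z,v)$. This bounds the conditional probability that $v\in Z(s)$, and $\sum_v|\rho(v)-N(t_1)/n|\le\frac18$. Since $d_{s,s+r_0}\le2$,
\[
\E\sum_{z\in Z(s)}d_{s,s+r_0}(z)\le\frac{\E N(t_1)}n\sqrt n+\frac14\le4 .
\]
So \eqref{eq:round} shows that $a_i=\E N(t_2+2ir_0)$ satisfies
\[
a_{i+1}\le2\sqrt{a_i}+2m_0+17 .
\]
The right side is at most $a_i^{2/3}$ as long as $a_i$ exceeds an absolute constant $C_1$. After $O(\log\log n)$ rounds we thus have $a_i\le C_1$, and $N\le2C_1$ with probability at least $\frac12$.

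Once $N$ is bounded by a constant, use \eqref{eq:phase} with $m=1$ and $s'=s+r_1$. As $\mu_1\ge1/T$, the dynamics converges within a further time $r_1+O(T)$ with probability at least $\frac12$.
\end{proof}

\begin{remark}
The proof uses the snapshots only through lower bounds on $f'\Delta f$ and $\mu_m$, which are monotone in the rates. It therefore suffices that each snapshot dominate, entry by entry, a network with $T(\lambda)\le T$. In particular, changing the rates of a static network by bounded factors changes $T(\lambda)$ by at most a factor $O(\log\log n)$.
\end{remark}

\subsection{Lower Bound for Metropolis Rates}
In this part $n$ is sufficiently large, $L=\log n$ and $\tau=n^{3/2}$. For a power of two $b\in[L^{2/3},L^{3/4}]$, put
\[
p=b/L,\qquad M=4^b=n^{o(1)}.
\]
All estimates are uniform in $b$.

\begin{definition}
The graph $\cG_b$ consists of a \emph{hub} $o$, one \emph{large} clique with $\lceil pn\rceil$ nodes, and $M$ \emph{small} cliques which share the remaining nodes as equally as possible. In each clique of size $g$, exactly $a_g=\lceil g^2/\tau\rceil$ nodes, called \emph{ports}, are joined to the hub. There are no other edges. We equip $\cG_b$ with Metropolis rates.
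\end{definition}

Every clique has size $g=n^{1-o(1)}$, so $g^2/\tau\le a_g\le2g^2/\tau<g$. The hub has degree at most $2\sqrt n<g$. Thus every edge at a port has rate $1/g$, and the other edges of its clique have rate $1/(g-1)$.

A particle changes cliques about once in time $\tau$. When there are many more than $M$ particles, they die quickly in the small cliques. When there are far fewer, they must die in the large clique, and the time spent in this regime is of order $(\tau/p)\log M$. This is of order $\tau L$ for every $b$.

\begin{lemma}\label{lem:exspec}
Let $m_1=16(M+1)$ and $m_2=\lceil8/p\rceil$. In $\cG_b$,
\[
\gamma\ge\frac c\tau,\quad\mu_{m_1}\ge\frac{cm_1}\tau,\quad\mu_{m_2}\ge\frac{cpm_2}\tau,\quad\mu_1\ge\frac{cp^2}\tau .
\]
\end{lemma}
\begin{proof}
We compare with the complete graph, as in \cite{DSC}. The identity $(u\,v)=(u\,z)(z\,v)(u\,z)$ between transpositions gives $\nabla_{uv}\le6(\nabla_{uz}+\nabla_{zv})$. Taking $z=o$, we get $\cD_\Pi\le6\sum_{u\ne o}\nabla_{uo}$. For $u$ in a clique of size $g$, averaging over the ports $z$ of that clique gives
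\[
\nabla_{uo}\le\frac6{a_g}\sum_z(\nabla_{uz}+\nabla_{zo}),
\]
where $\nabla_{uu}=0$. On summing over $u$, a clique edge receives a coefficient at most $12/a_g$, and a hub edge receives $6g/a_g$. Both are at most $12\tau/g$. Hence $\cD_\Pi\le72\tau\cD_\lambda$. For functions of one particle, this says that $\gamma\ge1/(72\tau)$.

Call $\xi$ \emph{mixed} if some clique holds both signs. Let $m\le\sqrt n/3$, and let $f\ge0$ be a unit eigenvector for $\mu_m$. Clique edges have rate at least $1/n$, so $\mu_m\ge\frac1n\sum_{\xi\text{ mixed}}f(\xi)^2$. Combine this with \eqref{eq:KD} and with Lemma~\ref{lem:compare}(ii) for $P=\Pi$ to obtain
\begin{equation}\label{eq:mixed}
73\tau\mu_m\ge f'\cR f-\frac{4m^2}n+\sqrt n\sum_{\xi\text{ mixed}}f(\xi)^2 .
\end{equation}

Mark any $r\ge1$ cliques, and let $\alpha$ be the fraction of nodes which they cover. Given $\xi$, let $\psi_i(v)=\frac12$ if $v$ lies in a marked clique which holds no particle of the sign of $i$, other than possibly $i$ itself. Let $\psi_i(v)=1$ otherwise, and let $\bar\psi_i$ be the average of $\psi_i$ over $V$. The function $\psi_i$ does not depend on $\xi_i$, so the Cauchy--Schwarz inequality in the $i$th coordinate gives
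\[
f'\cR f\ge\sum_\xi f(\xi)^2\sum_{i=1}^{2m}\Big(1-\frac{\bar\psi_i}{\psi_i(\xi_i)}\Big).
\]
Every term of the inner sum is at least $-1$.

Suppose that $\xi$ is not mixed. Let $\alpha_\pm$ be the fraction of nodes in marked cliques which hold no particle of sign $\pm$. Then $\alpha_++\alpha_-\ge\alpha$. A particle of sign $\pm$ contributes at least $\alpha_\pm/2$ unless it is alone in a marked clique, which is the case for at most $r$ particles. So the inner sum is at least $m\alpha/2-3r/2$. If $\xi$ is mixed, the inner sum plus $\sqrt n$ is at least $m$. Thus \eqref{eq:mixed} gives
\[
73\tau\mu_m\ge m\alpha/2-2r .
\]
Marking all cliques proves the bound for $m_1$. Marking only the large clique proves the bound for $m_2$.

For $m=1$, write $f=\bar f+f_0$ on $V^2$, where $\bar f$ is constant and $f_0$ has mean zero. Then $f'\cR f\ge\|f_0\|_2^2$. Let $B\subset V^2$ be the set of pairs with both entries in the large clique. Every point of $B$ at which $f\ne0$ is mixed, and
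\[
p\|\bar f\|_2\le\|\bar f\1_B\|_2\le\|f\1_B\|_2+\|f_0\|_2 .
\]
As $\|\bar f\|_2+\|f_0\|_2\ge1$, we get $\|f_0\|_2^2+\|f\1_B\|_2^2\ge p^2/8$. Hence \eqref{eq:mixed} gives $73\tau\mu_1\ge p^2/8-4/n\ge p^2/9$.
\end{proof}

\begin{lemma}\label{lem:exstatic}
$T(\cG_b)=O(\tau L)$.
\end{lemma}
\begin{proof}
By \eqref{eq:crude}, a mixing period of length $O(\tau L)$ gives $D\le\frac18$. Starting from a balanced vector, apply \eqref{eq:phase} three times, with $m=m_1$, $m_2$ and $1$. If the earlier applications succeed, the numbers of living particles at the start of the three are at most $n$, $4m_1$ and $4m_2$. By Lemma~\ref{lem:exspec}, the required times $t-s'$ are of order at most
\[
\tau L,\qquad\frac{\tau\log M}p,\qquad\frac{\tau\log(1/p)}{p^2}.
\]
Each is $O(\tau L)$, because $\log M=pL\log4$ and $p\ge L^{-1/3}$. All three succeed with probability at least $\frac18$. Repeated trials and Proposition~\ref{prop:reduce} complete the proof.
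\end{proof}

For the lower bound we follow the statistic
\[
W=|x_o|+\sum_{\text{cliques }S}\Big|\sum_{v\in S}x_v\Big| .
\]
For a balanced vector, $W$ is even and $W\le N$. Rings inside a clique do not change it. A ring at the hub decreases $W$ only if a living particle leaves the hub for a clique whose sum has the opposite sign, and then the decrease is at most $2$.

\begin{lemma}\label{lem:halving}
Start the dynamics on $\cG_b$ from a balanced vector with $N\le2^{1+L^{3/4}}$ and $W=w$, where $8\le w\le2^b$. With probability at least $\frac12$, we have $W>w/2$ up to time $\theta=\tau/(4000p)$.
\end{lemma}
\begin{proof}
Consider one particle in a clique of size $g$. It moves from a non-port to the set of ports at rate $a_g/g$, from a port to the set of non-ports at rate $1-a_g/g$, and from a port to the hub at rate $1/g$. The probability that it is at a port at time $t$, and has not yet reached the hub, is therefore at most $e^{-t}+a_g/g$. Integrating, we find that from any node of the clique,
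\begin{equation}\label{eq:exit}
\Prob(\text{it reaches the hub by time }t)\le\frac1g+\frac{2t}\tau .
\end{equation}

There are $n^{o(1)}$ particles. By \eqref{eq:exit}, with probability $1-o(1)$ none of them arrives at the hub during $(0,n^{5/4}]$. Two particles in the same clique have contacts at rate at least $1/n$. So, with probability $1-o(1)$, every two particles which start in the same clique also have a contact in this interval.

On these events, $W\ge w-2$ throughout the interval. At its end, the surviving particles which started in any one clique all have the same sign. The dead ones died in pairs within their clique, except for at most one pair involving a particle which started at the hub. Hence $N(n^{5/4})\le w$.

Follow these at most $w$ survivors for a further time $\theta$, noting that $\theta\ge\tau$ for large $n$. By \eqref{eq:exit}, a particle leaving the hub stays away for time $\tau/8$ with probability at least $\frac12$. Its expected number of departures from the hub is thus at most $2\lceil8\theta/\tau\rceil\le18\theta/\tau$.

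The total rate from the hub to a clique of size $g$ lies in $[g/\tau,2g/\tau]$. So a departure leads to that clique with probability at most $3g/n$, whatever the past. The cliques with nonzero sum contain at most $\lceil pn\rceil+2^b\cdot2n/M\le2pn$ nodes. Each departure therefore decreases $W$ with probability at most $6p$, and the expected sum of all decreases is at most
\[
2\cdot6p\cdot w\cdot18\theta/\tau<w/16 .
\]
With probability at least $\frac34$ this sum is less than $w/4$, and then $W>w-2-w/4\ge w/2$ throughout.
\end{proof}

We can now assemble the slow sequence.

\begin{theorem}\label{thm:lower}
For every sufficiently large $n$, there is a deterministic sequence of connected simple graphs on $n$ nodes, changing $O(\log\log n)$ times, with the following properties under Metropolis rates. Every snapshot has $T(\lambda)\le Cn^{3/2}\log n$. Yet, from some vector of range $2$, the convergence time on the sequence is at least $c\,n^{3/2}\log n\log\log n$ with probability $1-o(1)$.
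\end{theorem}
\begin{proof}
Let $b$ run through the powers of two in $[L^{2/3},L^{3/4}]$ in decreasing order. There are $\Theta(\log L)$ of them. For each $b$, use $\cG_b$ for one \emph{stage} of length $\lfloor\tau L/32000\rfloor$, with its nodes relabeled by an independent uniform permutation. Keep the last graph forever. Lemma~\ref{lem:exstatic} gives the bound on the snapshots.

Start from any balanced vector with $N=2^{b_1+1}$, where $b_1$ is the first value of $b$. Then $N\le2^{1+L^{3/4}}$ at all times. We claim that if stage $b$ begins with $N\ge2^{b+1}$, then it ends with $N\ge2^{b/2+1}$, except with conditional probability $O(L^{-1/4})$.

We first check that $W\ge2^b$ at the start of the stage, except with probability $O(p)$. Because of the relabeling, the living particles occupy uniformly chosen distinct nodes of $\cG_b$. Call a small clique \emph{odd} if it holds an odd number of them. Each odd clique contributes at least $1$ to $W$. Put $r=2^{b+1}$, and place all but $r$ of the particles. If at least $2r$ cliques are now odd, then at least $r$ are odd in the end.

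Otherwise, place the last $r$ particles one at a time. There are never more than $3r$ odd cliques. So each particle lands at the hub, in the large clique or in an odd clique with conditional probability $O(p+r/M)=O(p)$. By Markov's inequality, at most $r/4$ of them do so, except with probability $O(p)$. Each of these destroys at most one odd clique, and each of the others creates one. At least $r/2=2^b$ odd cliques remain.

Next, consider the dynamics on this copy of $\cG_b$ run forever. As $W$ is even and decreases in steps of $2$, it takes each of the values $2^b,2^{b-1},\ldots,2^{b/2+1}$. By Lemma~\ref{lem:halving}, each of the $b/2-1$ intervals between the first visits to consecutive values is longer than $\theta$ with conditional probability at least $\frac12$. Except with probability $e^{-cb}$, at least $b/8$ of them are this long. Their total length then exceeds $b\theta/8=\tau L/32000$. So $N\ge W\ge2^{b/2+1}$ at the end of the stage. Since $p+e^{-cb}=O(L^{-1/4})$, the claim follows.

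By the claim, particles survive all the stages except with probability $O(L^{-1/4}\log L)=o(1)$. The stages have total length $\Theta(\tau L\log L)$. Finally, the failure probability is an average over the relabelings, so some deterministic choice of relabelings does at least as well.
\end{proof}

By Proposition~\ref{prop:reduce}, the static convergence time for range at most $K$ lies between $T(\lambda)$ and $(K-1)T(\lambda)$. Theorems~\ref{thm:upper} and~\ref{thm:lower} thus show that the largest slowdown is $\Theta(\log\log n)$ for every fixed $K\ge2$, both for Metropolis rates and for general symmetric rates.

\begin{remark}
The number of changes in Theorem~\ref{thm:lower} is also of optimal order. From range $2$, the expected time spent before convergence during any one static period is at most the largest $T(\lambda)$ of a snapshot. A sequence with $s$ changes is therefore at most $s+1$ times slower than its slowest snapshot.
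\end{remark}

\section{Conclusion}\label{sec:conclusion}
For a fixed range of values and a sequence of connected networks chosen in advance, we have shown that time variation slows quantized consensus by a factor of at most $O(\log\log n)$ relative to the slowest snapshot, and that Metropolis networks attain this order. The example is asymptotic, and we have not tried to optimize its constants.

Our graphs have large degrees, and we do not know whether an unbounded slowdown is possible when the degrees are bounded. It would also be of interest to compare a sequence with its snapshots at a common range $K$ which grows with $n$, where the factor $K$ in Theorem~\ref{thm:upper} may be wasteful.

\end{document}
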